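\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{boxed}
\restylefloat{figure}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\loc}[1]{\mathtt{#1}}
\newcommand{\link}{\rightsquigarrow}

\title{Undecidability of Fair Stuttering Refinement for Arbitrarily Many Pairwise Blocking Tasks, and an Application to Ticket Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sumners proposed checking fair stuttering refinement on a small number of tasks
when the tasks are identical, finite-state, and interact only by blocking one
another in pairs. We show that if only the observations are given, and no
refinement map, then refinement for all numbers of tasks is undecidable in this
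class. This holds for one fixed specification with eleven task states and one
hidden bit, and for implementations whose tasks are deterministic and free of
starvation. We apply the same construction to systems in which tasks draw
Bakery tickets, reset them to zero, and block according to either outcome of
the Bakery comparison. There, progress under every fair scheduler can be
checked on linearly many tasks, yet progress with probability one under a
random scheduler is undecidable, even without deadlocks. Neither undecidable
problem has a computable bound on the number of tasks to examine.
\end{abstract}

\section{Introduction} \label{sec:intro}

A concurrent design is usually meant to work for any number of tasks, while a
model checker can explore only a few. Automatic verification is therefore most
promising for designs whose failures always show up in small instances.
Sumners~\cite{Sumners} reduced proofs of fair stuttering refinement to
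obligations on a few tasks at a time, and closed by singling out a class of
systems for automatic checking. Its tasks are identical and finite-state, and
a task never reads the others to choose its next state. The only interaction
is that one task may block another. Deleting tasks from a run of such a system
leaves a run. Given a map from implementation task states to specification
task states, this {\em substate property} brings the obligations down to a
bounded number of tasks.

Verification for all numbers of processes is undecidable in
general~\cite{AptKozen}, but the substate property has given many positive
results. Emerson and Kahlon~\cite{EK00} used it to obtain cutoffs for
conjunctive guards, and later work treated fairness under further
restrictions~\cite{AJK,JS}. For random scheduling, almost-sure recurrence is
decidable in length-preserving systems with an effectively regular
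reachability relation~\cite{EsparzaKrasotin}. The closest negative results we
know are the undecidability of temporal logic with the next-time operator for
conjunctive guards~\cite{EK03}, and of linearizability for shared-memory
libraries with unboundedly many threads~\cite{BEEH}. From the latter we borrow
the plan of representing a counter by pending operations and letting the
specification accept every faulty simulation.

We prove that the substate property does not bound the number of tasks needed
to check refinement itself. Theorem~\ref{thm:refine} shows that fair
stuttering refinement for all numbers of tasks is undecidable in Sumners'
class, as soon as the specification hides one bit per task. The construction
uses no shared variable, no permanent controlling task, no order on tasks and
no next-time operator. Theorem~\ref{thm:ticket} concerns tasks which also hold
a ticket, as in the Bakery algorithm~\cite{Lamport}. Tickets are drawn
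atomically, may be reset, and may be compared in either direction. For these
systems it is decidable whether all fair runs make progress. We show that the
weaker requirement, that progress always remain possible, is undecidable.

Both proofs use a relay of short-lived tasks which simulates a counter machine
and may omit operations. An omission leaves a gap in the relay, and a gap is an
absence of tasks, which blocking can test. Section~\ref{sec:relay} builds the
relay. Sections~\ref{sec:refine} and~\ref{sec:ticket} give two ways of finding
a gap, and Section~\ref{sec:further} draws the consequences for proof
reductions.

\section{Preliminaries} \label{sec:prelim}

A {\em finite-state task system} has a finite set $Q$ of task states, which we
call {\em locations}, a set {\tt t-init} of initial locations, and relations
{\tt t-next} and {\tt t-blok} on $Q$. Every location has a {\tt t-next}
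successor and none is its own successor. Fix a finite set
$K\subset\mathbb{N}$ of {\em keys}, one for each task. A state is a map
$x:K\to Q$, and it is initial if all its values are. Task $k$ is {\em blocked
by} $l\ne k$ if $(x(k),x(l))$ is in {\tt t-blok}. A {\em step} moves an
unblocked task to a successor location. An {\em execution} is a finite or
infinite sequence of steps from an initial state.

As in~\cite{Sumners}, a {\em run} starts in an initial state and picks a key or
{\tt nil} at each of infinitely many instants. An unblocked task takes a step
when picked, and any other pick leaves the state unchanged. The run is
{\em fair} if every key is picked infinitely often and {\em valid} if every
task takes infinitely many steps. Round-robin picking extends any finite
execution to a fair run.

To compare two systems we give each location an {\em observation}. The
{\em trace} of a run is its sequence of $K$-indexed observation vectors with
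consecutive repetitions removed. We say {\tt impl} {\em refines} {\tt spec} on
$K$ if the trace of every fair run of {\tt impl} is the trace of a valid run of
{\tt spec}. The reduction in~\cite{Sumners} produces a tighter match, which we
call {\em lock-step}: the two runs have equal observations at every instant,
and each pick of {\tt spec} is the pick of {\tt impl} or {\tt nil}.

A {\em ticket system} additionally gives each task a natural number, its
ticket, which is initially $0$. Each {\tt t-next} edge either keeps the ticket,
{\em resets} it to $0$, or {\em draws} a ticket one greater than the current
maximum. Task $l$ {\em precedes} $k$ if its pair (ticket, key) is
lexicographically smaller. Whether $l$ blocks $k$ may depend on their
locations and on which of them precedes the other. The choice of successor
still does not depend on the other tasks. Finite-state task systems are a
special case, and so is the Bakery algorithm with an atomic draw.

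Positive tickets are distinct and ordered by the times of their draws. Behavior
depends only on the locations, on which tickets are zero, and on the order of
the others. So for fixed $K$ a ticket system is in effect finite, and it
depends only on $|K|$. Deleting tasks and their steps from an execution
preserves the locations and comparisons of the remaining tasks and removes
only blockers. The result is again an execution, which is the substate
property.

The following bound makes precise an argument sketched in~\cite{Sumners} and
extends it to tickets.

\begin{proposition} \label{prop:cutoff}
If a ticket system has a fair run which is not valid, then it has one with at
most $2|Q|$ tasks.
\end{proposition}

\begin{proof}
Call a task stopped if it takes finitely many steps. Each stopped task is
blocked infinitely often by some one task. If a stopped $k$ has such a blocker
$l$ which is not stopped, keep only $k$ and $l$. Replay their steps, and after
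the last step of $k$ pick it once in each state of the replay in which $l$
blocks it. This run is fair and not valid.

Otherwise the stopped tasks eventually contain a cycle of blocking. Take a
shortest one. Suppose three of its tasks $x,y,z$, listed in order of
precedence, share a location, and let $w$ be the task which $y$ blocks on the
cycle. If $w$ precedes $y$ then $z$ blocks $w$, and otherwise $x$ blocks $w$.
Either way we get a shorter cycle omitting $y$. So the cycle has at most
$2|Q|$ tasks. Keep only these, replay their steps, and then pick them in turn
forever.
\end{proof}

Finally, call a system {\em layered} if each location has a natural number, its
level, such that a blocker always has a lexicographically smaller triple
(level, ticket, key) than the task it blocks. This triple is a {\tt t-nlock}
function of the kind used for the Bakery algorithm in~\cite{Sumners}. A layered
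system has no cycle of blocking, that is, no deadlock.

\section{Reduction from Counter Machines to Task Relays} \label{sec:relay}

A two-counter machine $M$ has finitely many instructions. Each has a source
state, a target state and an operation $\loc{inc}\ c$, $\loc{dec}\ c$ or
$\loc{zero}\ c$, where $c\in\{1,2\}$. A decrement requires a positive counter
and a zero test requires an empty one. The machine {\em halts} if it can get
from its start state $p_0$, with empty counters, to a given state
$p_h\ne p_0$. Halting is $\Sigma^0_1$-complete~\cite{Minsky}. We add an
instruction $h$ with source $p_h$, which does not affect halting.

Figure~\ref{fig:relay} defines a finite-state task system $R(M)$. A
{\em controller} supervises one instruction and then hands over to a successor.
A {\em unit} stands for one unit of a counter, with a dummy counter $0$
receiving the units that perform zero tests. A location name written without
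its subscript means all of its versions.

\begin{figure}[ht]
\small
{\bf Tasks.} Each path starts at an initial location. Locations other than
$\loc{idle}$ and $\loc{idle}'$ record the kind of task, and a controller's
locations record its instruction.
\begin{itemize}
\item Controller, for each instruction $e$:\quad
$\loc{arrive}_e\to\loc{follow}_e\to\loc{lead}_e\to\loc{open}_e\to
\loc{close}_e\to\loc{idle}$.\\
It is a {\em last} controller if $e=h$.
\item {\em First} controller, for each $e$ with source $p_0$:\quad
$\loc{lead}_e\to\loc{open}_e\to\loc{close}_e\to\loc{idle}$.
\item Unit, for each increment or zero test $e$:\quad
$\loc{arrive}_e\to\loc{fresh}_d\to\loc{stored}_d\to\loc{spent}\to\loc{idle}$,\\
where $d=c$ if $e$ is $\loc{inc}\ c$, and $d=0$ if $e$ is a zero test.
\item All tasks end in the loop $\loc{idle}\to\loc{idle}'\to\loc{idle}$.
\end{itemize}
\begin{center}
\begin{tabular}{l c p{0.54\textwidth}}
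{\bf Location} & {\bf Level} & {\bf Blocked by}\\ \hline
$\loc{lead},\loc{open},\loc{idle},\loc{idle}'$ & 0 & nothing\\
$\loc{follow}$ & 1 & $\loc{lead}$, $\loc{open}$\\
$\loc{fresh},\loc{spent}$ & 1 & $\loc{open}$\\
$\loc{close}$ & 2 & $\loc{follow}$\\
$\loc{stored}_c$ & 3 & $\loc{lead}$, $\loc{close}$, $\loc{fresh}$,
  $\loc{spent}$; $\loc{open}_f$ unless $f$ is $\loc{dec}\ c$\\
unit at $\loc{arrive}_e$ & 4 & $\loc{lead}$, $\loc{close}$, $\loc{fresh}$,
  $\loc{spent}$; $\loc{open}_f$ for $f\ne e$;
  $\loc{stored}_c$ if $e$ is $\loc{zero}\ c$\\
controller at $\loc{arrive}_e$ & 4 & $\loc{follow}$, $\loc{open}$,
  $\loc{close}$; $\loc{lead}_f$ unless the target of $f$ is the source of $e$
\end{tabular}
\end{center}
\caption{The relay system $R(M)$}
\label{fig:relay}
\end{figure}

The {\em entry} of a task is its step out of $\loc{arrive}$, so a first
controller has no entry. The {\em exit} of a controller is its step out of
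$\loc{close}$, and the exit of a unit is its step out of $\loc{stored}$. A
{\em unit event} is the entry or exit of a unit. A controller is {\em active}
at $\loc{follow}$, $\loc{lead}$, $\loc{open}$ and $\loc{close}$, and its stay
at $\loc{open}$ is its {\em window}.

\begin{lemma} \label{lem:valid}
$R(M)$ is layered and all of its fair runs are valid.
\end{lemma}

\begin{proof}
Every blocker in Figure~\ref{fig:relay} has a strictly lower level than the
location it blocks. The idle loop neither blocks nor is blocked, and every
path reaches it within five steps. Suppose some tasks of a fair run never reach
it. Eventually these have all stopped and the others are in the loop. A stopped
task of least level is then never blocked, contradicting fairness.
\end{proof}

In the terms of~\cite{Sumners}, {\tt t-nlock} is the level, {\tt (t-noblk a b)}
says that {\tt b} is in the idle loop, and {\tt (t-nstrv a b)} is one more than
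the distance from {\tt b} to that loop. No invariant is needed.

\begin{lemma} \label{lem:forward}
If $M$ halts, then $R(M)$ has a finite execution with controllers
$a_0,\dots,a_m$ such that $a_0$ is first, $a_m$ is last, and for each $i<m$ a
unit event occurs while $a_i$ and $a_{i+1}$ are both active.
\end{lemma}

\begin{proof}
Let $e_0,\dots,e_{m-1}$ be a halting computation and put $e_m=h$. Give $a_i$ the
instruction $e_i$, and provide a unit for each increment and zero test in the
computation. At the start of round $i<m$, the controller $a_i$ is at
$\loc{lead}$ and is the only active one. No unit is at $\loc{fresh}$ or
$\loc{spent}$, and the numbers of units at $\loc{stored}_1$ and
$\loc{stored}_2$ are the counter values. The round is as follows.
\begin{enumerate}
\item $a_{i+1}$ enters and $a_i$ moves to $\loc{open}$.
\item If $e_i$ is $\loc{dec}\ c$, a unit at $\loc{stored}_c$ exits. Otherwise
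the unit provided for $e_i$ enters.
\item $a_i$ moves to $\loc{close}$, $a_{i+1}$ moves to $\loc{lead}$, and $a_i$
exits.
\item The unit of item 2 takes its next step.
\end{enumerate}
By Figure~\ref{fig:relay} none of these steps is blocked, and they restore the
starting conditions for $i+1$.
\end{proof}

A controller cannot tell whether anything happened in its window, so many
executions are not computations of $M$. The next lemma shows that it is enough
to rule out omissions. For controllers $a'$ and $a$, write $a'\link a$ if the
entry of $a'$, some unit event, and the exit of $a$ occur in that order.

\begin{lemma} \label{lem:back}
If some execution of $R(M)$ has a $\link$-chain from a last controller to a
first controller, then $M$ halts.
\end{lemma}

\begin{proof}
Take a shortest such chain $a_m\link\dots\link a_0$, and let $e_i$ be the
instruction of $a_i$. For $1\le i\le m$, let $u_i$ be a unit event witnessing
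$a_i\link a_{i-1}$.

{\em The instructions fit together.} We claim $a_{i-1}$ is active when $a_i$
enters. It has not yet exited. If $i=1$ it is active from the start. If $i\ge2$
and $a_{i-1}$ entered after $a_i$, then $u_{i-1}$ would witness
$a_i\link a_{i-2}$ and shorten the chain. This proves the claim. Since the
entry of $a_i$ is not blocked, $a_{i-1}$ is then at $\loc{lead}$ and the target
of $e_{i-1}$ is the source of $e_i$.

{\em Each window contains one event, of the right type.} At the time of $u_i$,
the controller $a_{i-1}$ is at $\loc{lead}$, $\loc{open}$ or $\loc{close}$. The
first and third of these block all unit events, so $u_i$ lies in its window.
Hence $u_i$ is an exit from $\loc{stored}_c$ if $e_{i-1}$ is $\loc{dec}\ c$, and
is otherwise the entry of a unit for $e_{i-1}$. The first unit event in a
window leaves a unit at $\loc{fresh}$ or $\loc{spent}$. That unit is held until
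the window ends and blocks all further unit events. So $u_i$ is the only unit
event in the window of $a_{i-1}$.

{\em No unit event occurs between these windows.} Before its window, $a_0$ is
at $\loc{lead}$. For $1\le i<m$, the controller $a_i$ enters while $a_{i-1}$ is
at $\loc{lead}$, so it is held at $\loc{follow}$ until $a_{i-1}$ reaches
$\loc{close}$. Then $a_{i-1}$ is held at $\loc{close}$ until $a_i$ reaches
$\loc{lead}$. Thus the window of $a_{i-1}$ comes before that of $a_i$, and at
all times between them one of the two is at $\loc{close}$ or $\loc{lead}$.

It follows that $u_1,\dots,u_m$ are the first $m$ unit events, in order. For
$c\in\{1,2\}$ let $v_c$ count the units at $\loc{fresh}_c$ or $\loc{stored}_c$.
These counts start at zero and change only at unit events. If $e_{i-1}$ is
$\loc{inc}\ c$ or $\loc{dec}\ c$, then $u_i$ performs that operation on $v_c$.
If it is $\loc{zero}\ c$, then $u_i$ requires $v_c=0$ and changes neither
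count. So $e_0,\dots,e_{m-1}$ is a computation from $p_0$ to the source of
$e_m=h$, which is $p_h$.
\end{proof}

\section{Reduction to Refinement of a Fixed Specification} \label{sec:refine}

The system {\tt spec} of Figure~\ref{fig:spec} does not depend on $M$. Each
active controller has one of two colors, and a unit may enter or exit only if
all active controllers have the color that the unit has chosen for that step.
First and last controllers have opposite colors. Controllers are never blocked
and soon go idle, after which nothing is blocked, so all fair runs of
{\tt spec} are valid.

\begin{figure}[ht]
\small
\begin{itemize}
\item Initial locations: $\loc{first}$, $\loc{new}$, $\loc{out}_0$,
$\loc{out}_1$.
\item Steps, for all $b,b'\in\{0,1\}$:
\begin{gather*}
\loc{first}\to\loc{idle},\qquad
\loc{new}\to\loc{mid}_b\to\loc{idle},\qquad
\loc{new}\to\loc{last}\to\loc{idle},\\
\loc{out}_b\to\loc{in}_{b'}\to\loc{idle},\qquad
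\loc{idle}\to\loc{idle}'\to\loc{idle}.
\end{gather*}
\item Colors: $\loc{first}$ and $\loc{mid}_0$ have color $0$; $\loc{mid}_1$ and
$\loc{last}$ have color $1$.
\item Blocking: $\loc{out}_b$ and $\loc{in}_b$ are blocked by the two locations
of color $1-b$.
\item Observation: the name of the location without its subscript.
\end{itemize}
\caption{The specification {\tt spec}}
\label{fig:spec}
\end{figure}

\begin{theorem} \label{thm:refine}
For the fixed eleven-location system {\tt spec}, it is $\Pi^0_1$-complete to
decide whether a given finite-state task system {\tt impl} refines {\tt spec}
on every key set. Hardness holds even when {\tt impl} is layered, each of its
locations has exactly one successor, and all of its fair runs are valid. The
same statements hold for lock-step refinement.
\end{theorem}

\begin{proof}
For a fixed key set both systems are finite, and either form of refinement is
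a decidable inclusion between regular sets of finite or infinite words. So the
problem is in $\Pi^0_1$.

For hardness let {\tt impl} be $R(M)$, which has the stated properties by
Figure~\ref{fig:relay} and Lemma~\ref{lem:valid}. Observe a controller at
$\loc{arrive}$ as $\loc{new}$. Observe an active controller as $\loc{first}$ or
$\loc{last}$ if it is of that kind, and as $\loc{mid}$ otherwise. Observe a
unit as $\loc{out}$ at $\loc{arrive}$, as $\loc{in}$ at $\loc{fresh}$ and
$\loc{stored}$, and as $\loc{idle}$ at $\loc{spent}$. The two idle locations are
observed as themselves. The steps that change an observation are exactly the
entries, the exits and the steps of the idle loop.

Suppose $M$ halts. Extend the execution of Lemma~\ref{lem:forward} to a fair
run, and suppose a run of {\tt spec} has the same trace. Every step of
{\tt spec} changes an observation, so this run performs the same entries and
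exits in the same order. A controller keeps its color while active. Since $a_0$
has color $0$ and $a_m$ has color $1$, some $a_i$ and $a_{i+1}$ have different
colors. While both are active every unit event is blocked in {\tt spec}, yet
the trace contains such an event. So refinement fails in both forms.

Suppose $M$ does not halt, and take a fair run of $R(M)$ on any key set. It is
valid, so all entries and exits occur. Give color $1$ to the last controllers
and to every controller reachable from one by a $\link$-chain. Give color $0$
to the rest. By Lemma~\ref{lem:back}, first controllers receive color $0$.

At a unit event, all active controllers have the same color. Indeed, let $a'$
and $a$ be active and let $a'$ have color $1$. Then $a'$ is not first, so it has
entered, and the event witnesses $a'\link a$. Give the event this common color,
or $0$ if no controller is active.

Now let {\tt spec} step whenever an observation changes, and pick {\tt nil} at
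all other instants. Controllers use their assigned colors. A unit starts at
$\loc{out}_b$ and enters $\loc{in}_{b'}$, where $b$ and $b'$ are the colors of
its entry and its exit. No step is blocked, and every task goes around the
idle loop forever. This is a valid run in lock-step with the given one, so
refinement holds in both forms.
\end{proof}

\section{Application -- Bakery-Style Ticket Systems} \label{sec:ticket}

Call a task {\em stuck} in a state if no continuation from that state contains
a step of the task. A {\em random run} chooses its initial state, each picked
key and each successor location uniformly at random. For a fixed key set, the
random run is valid with probability one exactly when no reachable state has a
stuck task. Indeed, every reachable state is reached with positive probability.
If none has a stuck task, then by finiteness each task steps within a bounded
number of picks with probability bounded away from zero, whatever the history.

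This property is weaker than the validity of all fair runs, which
Proposition~\ref{prop:cutoff} makes decidable.

\begin{theorem} \label{thm:ticket}
It is $\Pi^0_1$-complete to decide, for a layered ticket system, whether on
every key set no reachable state has a stuck task. Equivalently, it is
$\Pi^0_1$-complete to decide whether on every key set the random run is valid
with probability one.
\end{theorem}

There is no specification here to watch the relay, so the system has to record
the relay and examine the record later. Keys will record the order of entries
and tickets the order of exits. A task with a positive ticket can reveal its
place in the key order by resetting the ticket. It does so only from the front
of the ticket order and then rejoins at the back, so the record survives any
number of examinations. The use of a path which alternates between two orders
is suggested by the oscillating antichains of permutations~\cite{AMR}.

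The system $T(M)$ is given in Figure~\ref{fig:ticket}. It has three new kinds
of task. A {\em stamp} enters and draws in a single step, which ties the two
orders together. A {\em post} keeps ticket $0$ and serves as a reference point
in the key order. A {\em watcher} waits for a successful examination.
Controllers, units and stamps are the {\em queue tasks}.

\begin{figure}[ht]
\small
Every location records the kind of its task, including whether a controller is
first or last. Unlabeled edges keep the ticket. Stamps and posts start at
$\loc{arrive}$ and watchers at $\loc{watch}$.

\medskip
{\bf Build locations} are the non-idle locations of $R(M)$ and the two new
$\loc{arrive}$ locations.
\begin{itemize}
\item Controllers and units move and block one another as in $R(M)$, except
that every exit draws a ticket and $\loc{queued}_0$ takes the place of
$\loc{idle}$.
\item Stamp: $\loc{arrive}\xrightarrow{\text{draw}}\loc{queued}_0$.\qquad
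Post: $\loc{arrive}\to\loc{away}$.
\item A task at $\loc{arrive}$ is also blocked by every preceding task at
$\loc{arrive}$.
\end{itemize}

{\bf Check locations}, where $\pi\in\{0,1\}$ is a {\em parity} and $\mu$ is any
marking of the task:
\begin{itemize}
\item Queue task:
$\loc{queued}_\pi\xrightarrow{\text{reset}}\loc{visit}_{\pi,\mu}
\xrightarrow{\text{draw}}\loc{rest}_{1-\pi,\mu}\to\loc{queued}_{1-\pi}$.
\item Post: $\loc{away}\to\loc{rest}_\mu\to\loc{away}$.\qquad
Watcher: $\loc{watch}\to\loc{watch}'\to\loc{watch}$.
\end{itemize}
\begin{center}
\begin{tabular}{l c l}
{\bf Location} & {\bf Level} & {\bf Blocked by}\\ \hline
$\loc{rest}$ & 0 & nothing\\
$\loc{visit}$ & 1 & a task at $\loc{rest}$ which clashes with it\\
$\loc{away}$ & 1 & a queue task at $\loc{rest}$\\
$\loc{queued}$ & 5 & a task at a build location; a preceding queue task\\
$\loc{watch},\loc{watch}'$ & 6 & a task which is neither a watcher nor at
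$\loc{rest}$
\end{tabular}
\end{center}
\caption{The ticket system $T(M)$}
\label{fig:ticket}
\end{figure}

It remains to define markings and clashes. The {\em build stage} lasts until no
task is at a build location. Each queue task draws once during this stage. Let
$\prec$ be the order of these draws and let $<$ be the order of keys. Consider
the two patterns
\begin{gather}
\mathit{ctl} < \mathit{post}_1 < \mathit{unit}_2 < \mathit{post}_3 <
\mathit{stamp}_4 \prec \mathit{ctl}, \label{eq:entry}\\
\mathit{ctl} < \mathit{post}_5 < \mathit{stamp}_6 \prec \mathit{unit}_7 \prec
\mathit{ctl}. \label{eq:exit}
\end{gather}
Their eight distinct symbols are {\em roles}. A controller has the role
$\mathit{ctl}$, and a post, unit or stamp has all the roles bearing its name.

A completed build stage determines a directed graph $H$. Its vertices are the
pairs $(k,r)$ of a task and one of its roles. There is an edge
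$(k,r)\to(l,s)$ if $s$ directly follows $r$ in a pattern and $k,l$ stand in the
relation shown between $r$ and $s$. Every edge joins distinct tasks. A
$<$-edge joins a post and a queue task, and a $\prec$-edge joins two queue
tasks. Call $H$ {\em bridged} if it has a path from a last controller to a
first controller.

A {\em marking} of a task is a subset of its roles, where a last controller
must mark $\mathit{ctl}$ and a first controller must not. A task $k$ at
$\loc{visit}$ {\em clashes} with a task $l$ at $\loc{rest}$ if an edge between
them, in either direction, goes from a marked role to an unmarked role. So
that this is a condition on the two task states, the order required for the
edge is evaluated as follows.
\begin{itemize}
\item If $l$ is a post, read $<$ as precedence.
\item If $l$ is a queue task, read $l\prec k$ if their parities differ and
$k\prec l$ if they agree.
\end{itemize}
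Thus $T(M)$ is a ticket system. It is layered, with the levels of
Figures~\ref{fig:relay} and~\ref{fig:ticket} and level $4$ for the new
$\loc{arrive}$ locations.

\begin{lemma} \label{lem:build}
From every reachable state of $T(M)$ the build stage can be completed. Some
execution completes it with a bridged $H$ if and only if $M$ halts.
\end{lemma}

\begin{proof}
Build locations are blocked only by build locations. By layering, as long as
some tasks are at build locations, one of them is unblocked. Each task has at
most five build steps, so the stage can be completed.

The build steps of the controllers and units form an execution of $R(M)$. Tasks
at $\loc{arrive}$ have ticket $0$, so entries occur in key order. Suppose $H$ is
bridged, and end a bridging path as soon as it meets a first controller. Let
$a'$ and $a$ be consecutive controllers on it, so that $a'$ has an entry. If
the part between them follows~\eqref{eq:entry}, then the entry of $a'$, the
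entry of a unit, the build step of a stamp and the exit of $a$ occur in that
order. If it follows~\eqref{eq:exit}, the order is the entry of $a'$, the build
step of a stamp, the exit of a unit and the exit of $a$. In both cases
$a'\link a$, so $M$ halts by Lemma~\ref{lem:back}.

Conversely, suppose $M$ halts and take the execution of
Lemma~\ref{lem:forward}. Just before each unit entry let a new post enter, and
just after it a new post and then a new stamp. Just before each unit exit let
a new post and then a new stamp enter. Assign keys in order of entry, giving
any unused key to $a_0$, so that the new rule at $\loc{arrive}$ blocks none of
these steps. Then complete the build stage. Round $i$ yields a path from
$a_{i+1}$ to $a_i$ in $H$, so $H$ is bridged.
\end{proof}

\begin{lemma} \label{lem:rotate}
Whenever a task is at $\loc{visit}$, the build stage is over, no other task is
at $\loc{visit}$, and the clash test evaluates $<$ and $\prec$ correctly.
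\end{lemma}

\begin{proof}
No task leaves $\loc{queued}$ during the build stage. Let
$y_1\prec\dots\prec y_N$ be the queue tasks. We show by induction that, after
the build stage and between visits, their tickets are positive and in the order
$y_j,\dots,y_N,y_1,\dots,y_{j-1}$ for some $j$. Moreover $y_1,\dots,y_{j-1}$
have each completed one more visit than each of the others.

This holds initially with $j=1$. Only $y_j$ can begin the next visit, since it
precedes the other queue tasks. During the visit its ticket is $0$, so it still
precedes them. Its draw puts it at the back and restores the claim, with $j$
advanced cyclically.

A parity is the number of completed visits modulo $2$. So while $y_j$ visits,
the tasks of the other parity are exactly $y_1,\dots,y_{j-1}$. Also, the
visitor and the posts all have ticket $0$, so precedence among them is the key
order.
\end{proof}

\begin{lemma} \label{lem:stuck}
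Consider a reachable state in which the build stage is over. If $H$ is bridged,
then every watcher is stuck. Otherwise no task is stuck.
\end{lemma}

\begin{proof}
Suppose a watcher is unblocked in this state or a later one, so that all tasks
other than watchers are at $\loc{rest}$. Take an edge of $H$, and of its two
tasks consider the one which began its present stay at $\loc{rest}$ later. It
is not a post, because the other would then be a queue task at $\loc{rest}$ and
would have blocked it. So it left $\loc{visit}$ while the other was at
$\loc{rest}$, both having their present markings. They did not clash, so by
Lemma~\ref{lem:rotate} the edge does not go from a marked vertex to an unmarked
one. The marked vertices are therefore closed under edges. They include the
last controllers and exclude the first ones, so $H$ is not bridged.

Now suppose $H$ is not bridged. Mark exactly the vertices reachable from last
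controllers, including those controllers themselves. This gives every task an
allowed marking, and no two of these markings clash. We continue from the
given state in three phases.
\begin{enumerate}
\item Move every task at $\loc{rest}$ out of it. A visitor, if there is one, is
now unblocked. Move it to $\loc{rest}$ and on to $\loc{queued}$.
\item Move each post to $\loc{rest}$ with its chosen marking. No queue task is
at $\loc{rest}$ to block it.
\item Take the queue tasks in their current ticket order, and move each through
$\loc{visit}$ to $\loc{rest}$ with its chosen marking. Those already treated
have redrawn, so no queue task precedes the current one, and it meets no clash.
\end{enumerate}
Every task other than the watchers has now taken a step, and the watchers are
unblocked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ticket}]
For each number of keys the property is decided by a finite search, so the
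problem is in $\Pi^0_1$. If $M$ halts, Lemma~\ref{lem:build} gives an execution
with a bridged $H$. Add a watcher, which blocks nothing. By
Lemma~\ref{lem:stuck} it is stuck at the end of that execution. If $M$ does not
halt, then from any reachable state we can complete the build stage, and $H$ is
not bridged. By Lemma~\ref{lem:stuck} each task can go on to take a step.
\end{proof}

\section{Further Consequences and Considerations} \label{sec:further}

The two theorems limit every effective proof reduction, whatever form its
obligations take.

\begin{corollary}
For each of the problems in Theorems~\ref{thm:refine} and~\ref{thm:ticket}:
\begin{enumerate}
\item no computable function of the system bounds the least number of tasks on
which the property fails, when it fails at all;
\item no sound proof method with finite, mechanically checkable proofs
establishes all true instances.
\end{enumerate}
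\end{corollary}

\begin{proof}
Both properties are decidable for each fixed number of tasks, so a computable
bound would decide them for all numbers. Enumerating the proofs of a complete
method would make a $\Pi^0_1$-complete set recursively enumerable.
\end{proof}

The second item covers proofs which add history or prophecy
variables~\cite{AbadiLamport}, use invariants over any number of tasks, or use
the full logic of ACL2.

The checks proposed in~\cite{Sumners} remain correct when a task-level map
{\tt t-map} is supplied. A step which fails to match then involves the stepping
task and at most one blocker in the specification, so two tasks expose it.
Proposition~\ref{prop:cutoff} takes care of starvation. If the observation
determines the specification location, there is only one candidate map.
Theorem~\ref{thm:refine} shows that two locations per observation are already
enough for undecidability.

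Theorem~\ref{thm:ticket} also has a simple limit. Suppose that from every
location of a ticket system some {\tt t-next} path leads to a location which
never blocks anything, as it does for a lock with a noncritical section. Then
a task can become stuck only if a cycle of blocking is reachable. For if none
is reachable and $k$ is blocked, following blockers from $k$ leads to an
unblocked task which is blocking another. Move that task one step nearer to a
location that never blocks. The sum of these distances decreases, so $k$ is
eventually unblocked. Conversely, the tasks of a cycle are stuck, and a
shortest cycle has at most $2|Q|$ tasks by the proof of
Proposition~\ref{prop:cutoff}. For such systems $2|Q|$ tasks therefore suffice.

Our system $T(M)$ resets tickets and compares the keys of tasks with ticket $0$
in both directions. The theorem makes no claim about ticket systems which lack
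resets, ignore keys, or use the order only to let preceding tasks block. We
leave those classes open.

\end{document}
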